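\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\D{\mathrm{d}}
\def\K{\mathcal{K}}
\def\eps{\varepsilon}

\title{Curvature at the origin of isotropic positive definite kernels on spheres with finitely many prescribed zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Psi_d$ be the class of continuous isotropic correlation functions on the sphere $\mathbb{S}^d$, $d\ge2$. Gneiting asked for the least curvature at the origin, $a_d^c$, of a member of $\Psi_d$ that vanishes on $[c,\pi]$. Arafat, Gregori and Porcu bounded $a_d^c$ from below, for large $c$, by imposing a single zero, and they proposed to improve the bound by imposing several. We study how far this can go. The problem with one zero is solved in closed form for all $d\ge 2$ and all $c$. For fixed $c\in(0,\pi)$ and $d\to\infty$, we prove that $k$ optimally placed zeros recover $a_d^c\sim\frac d4\cot^2\frac c2$ up to a factor $1+o(1)$ if and only if $\liminf k/d\ge1/2$, whereas $o(d)$ zeros improve on one zero by only $o(d)$. In the same limit, the largest possible number of zeros in $(0,c]$ jumps from $d/2$ to infinity as the permitted curvature crosses $\frac d4\cot^2\frac c2$.
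\end{abstract}

\section{Introduction}

Much of the recent work on positive definite functions on spheres goes back to the survey \cite{gneiting} and to the open problems in its supplement \cite{problems}. The third of these problems comes from covariance localization in data assimilation. It asks for the infimum $a_d^c$ of $-\psi''(0)$ over the isotropic correlation functions $\psi$ on $\mathbb{S}^d$ that vanish at all distances $\theta\ge c$. In $\mathbb{R}^d$ the answer is $4j_{(d-2)/2}^2/(dc^2)$, where $j_\nu$ is the first positive zero of the Bessel function $J_\nu$ \cite{ehm}. Euclidean results do not carry over automatically: in even dimensions, a compactly supported Euclidean correlation function may fail to be positive definite on the sphere \cite{ge,huang}.

Arafat, Gregori and Porcu \cite{agp} approached the problem by keeping only the condition $\psi(c)=0$. They evaluated the resulting bound when $\cos c\le(d+1)^{-1/2}$, and suggested two continuations: to reach smaller $c$ with polynomials of higher degree, and to prescribe two or more zeros. This paper settles the first and finds, in high dimension, how many zeros the second requires.

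For fixed $c\in(0,\pi)$ and $d\to\infty$, the best bound obtainable from $k$ zeros is, up to $o(d)$,
\[
\frac d4(\cot c)_+^2\quad\text{if } k=o(d),\qquad\qquad \frac d4\cot^2\frac c2\quad\text{if } k\ge \frac d2-o(d).
\]
The second value is also that of $a_d^c$. Thus $d/2$ zeros clustered at $c$ cost as much curvature as vanishing on all of $[c,\pi]$. The constant $1/2$ is sharp. For $\kappa<1/2$ and any $\kappa d$ points of $[c,\pi]$, we construct a correlation function that vanishes at these points and whose curvature is smaller by a fixed proportion.

The closest results on several zeros that we know concern other constraints. Logan \cite{logan} on the line, and Gorbachev, Ivanov and Tikhonov \cite[Sect.~5]{git} for radial functions, found the shortest interval $[0,L]$ that can contain $k$ zeros of a \emph{bandlimited} positive definite function. There the required bandwidth tends to infinity with $k$, so no saturation occurs. Damase and Pascoe \cite{damase} maximize the linear Schoenberg coefficient under prescribed zeros. One of our two constructions rests on a theorem of Cohn and Kumar \cite{ck}.

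Section \ref{sec2} collects notation and tools. Section \ref{sec3} states the problems and the main results, and proves the lower bounds. Section \ref{sec4} constructs the two families of functions that give the upper bounds.

\section{The class $\Psi_d$ and Gegenbauer polynomials}\label{sec2}

Throughout, $d\ge2$, $\lambda=(d-1)/2$ and $\Lambda_n=n(n+d-1)$. We write $R_n=R_n^{[d]}=C_n^\lambda/C_n^\lambda(1)$ for the normalized Gegenbauer polynomials. They are orthogonal for the probability measure $\nu$ on $[-1,1]$ with density proportional to $(1-x^2)^{d/2-1}$. Put $\hat f(n)=\int fR_n\,\D\nu$ and $h_n=1/\int R_n^2\,\D\nu$.

The class $\Psi_d$ consists of the continuous $\psi\colon[0,\pi]\to\mathbb{R}$ with $\psi(0)=1$ that give a positive definite kernel when composed with the geodesic distance of $\mathbb{S}^d$. By Schoenberg's theorem \cite{schoenberg}, these are the functions
\begin{equation}\label{sch}
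\psi(\theta)=f(\cos\theta),\qquad f=\sum_{n\ge0}b_{n,d}R_n,\qquad b_{n,d}=h_n\hat f(n)\ge0,\qquad\sum_{n\ge0}b_{n,d}=1.
\end{equation}
We identify $\psi$ with $f$. Recall that $|R_n|\le1$ on $[-1,1]$ and that
\begin{gather}
R_n'=\frac{\Lambda_n}{d}R_{n-1}^{[d+2]},\qquad\text{whence}\qquad 0\le 1-R_n(x)\le(1-x)\frac{\Lambda_n}{d},\label{der}\\
(n+d-1)R_{n+1}(x)+nR_{n-1}(x)=(2n+d-1)\,xR_n(x).\label{rec}
\end{gather}
By \eqref{der} and Fatou's lemma, the curvature at the origin is
\begin{equation}\label{curv}
\K(\psi):=-\psi''(0)=\frac1d\sum_{n\ge0}\Lambda_nb_{n,d}\in[0,\infty].
\end{equation}

The first lemma is a discrete form of Sonine's classical monotonicity argument \cite[Sect.~7.31]{szego}. Let
\[
E_t(u,v)=u^2-2tuv+v^2=(u-v)^2+2(1-t)uv.
\]

\begin{lemma}\label{energy}
If $p+q=1$ and $py_{n+1}+qy_{n-1}=ty_n$, then
\[
E_t(y_n,y_{n+1})=E_t(y_{n-1},y_n)-(p-q)(y_{n+1}-y_{n-1})^2.
\]
\end{lemma}

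\begin{proof}
The difference of the two forms is $(y_{n+1}-y_{n-1})(y_{n+1}+y_{n-1}-2ty_n)$, and the last factor equals $(q-p)(y_{n+1}-y_{n-1})$.
\end{proof}

\begin{lemma}\label{pos}
Let $T>0$, $\rho=\sqrt{T/(T+1)}$ and $x_T=2\sqrt{T(T+1)}/(2T+1)<1$. Then $R_n(x)\ge\rho^n$ for $x_T\le x\le1$ and $0\le n\le T(d-1)$.
\end{lemma}

\begin{proof}
We have $R_1(x)=x\ge\rho R_0(x)$. For $n\le T(d-1)$ the number $q=n/(2n+d-1)$ is at most $T/(2T+1)$, so that $(1-q)\rho+q/\rho\le x_T$. If $R_n(x)\ge\rho R_{n-1}(x)>0$, then \eqref{rec} gives $(1-q)R_{n+1}(x)\ge(x-q/\rho)R_n(x)\ge(1-q)\rho R_n(x)$. The claim follows by induction.
\end{proof}

Ziegel \cite{ziegel} proved that members of $\Psi_d$ have $\lfloor(d-1)/2\rfloor$ continuous derivatives on $(0,\pi)$. We need bounds with an explicit dependence on $d$.

\begin{lemma}\label{smooth}
Let $0\le j\le d/2-1$ and $|x|<1$. Then
\[
|R_n^{(j)}(x)|\le j!\Big(\frac{50}{1-x^2}\Big)^d\quad\text{for all }n,\qquad\text{and}\qquad\lim_{n\to\infty}R_n^{(j)}(x)=0.
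\]
Consequently the series \eqref{sch} can be differentiated termwise $j$ times on $(-1,1)$, and $f^{(j)}$ is continuous and obeys the same bound.
\end{lemma}

\begin{proof}
Iterating \eqref{der} gives $|R_n^{(j)}|\le(\Lambda_n/d)^j\,|R_{n-j}^{[d+2j]}|$ for $n\ge j$. For $n\le d$ this is at most $(2d)^j$. For $n>d$ we have $\Lambda_n\le2n^2$ and $n-j\ge n/2$. Put $\sigma=1-x^2$. Laplace's integral \cite[Eq.~18.10.4]{dlmf} reads
\[
R_{n-j}^{[d+2j]}(x)=\frac{\int_0^\pi(x+i\sqrt\sigma\cos\phi)^{n-j}\sin^{d+2j-2}\phi\,\D\phi}{\int_0^\pi\sin^{d+2j-2}\phi\,\D\phi}.
\]
The denominator is at least $2/(d+2j-1)\ge1/d$. In the numerator, $\sin^{d+2j-2}\phi\le\sin^{4j}\phi$, and the other factor has modulus at most $e^{-y}$, where $y=\frac14n\sigma\sin^2\phi$. Hence
\[
|R_n^{(j)}(x)|\le d\Big(\frac{32}{d\sigma^2}\Big)^j\int_0^\pi y^{2j}e^{-y}\,\D\phi\le\pi d\Big(\frac{32d}{\sigma^2}\Big)^j.
\]
The integral tends to $0$ as $n\to\infty$ by dominated convergence. The stated bound follows from $d^j\le e^dj!$, $\pi d\le3^d$ and $3e\sqrt{32}<50$.
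\end{proof}

Finally, we use Jacobi polynomials in the normalization
\[
Q_n^{(\alpha,\beta)}(x)=\frac{n!}{(\beta+1)_n}P_n^{(\alpha,\beta)}(x)=(-1)^n\,{}_2F_1\Big(-n,n+\alpha+\beta+1;\beta+1;\frac{1+x}2\Big).
\]
By \cite[Eq.~4.5.4]{szego} and by termwise differentiation, respectively,
\begin{gather}
R_n(x)-R_{n+1}(x)=(1-x)\,Q_n^{(d/2,\,d/2-1)}(x),\label{j1}\\
\frac{\D}{\D x}\big[(1+x)^\beta Q_n^{(\alpha,\beta)}(x)\big]=\beta(1+x)^{\beta-1}Q_n^{(\alpha+1,\beta-1)}(x)\qquad(\beta>0).\label{j2}
\end{gather}
When $\alpha+\beta=d-1$, the three-term recurrence \cite[Eq.~4.5.1]{szego} takes the form
\begin{gather}
(1+x)Q_n=A_n(Q_{n+1}+Q_n)+B_n(Q_n+Q_{n-1}),\label{j3}\\
A_n=\frac{2(n+\beta+1)(n+d)}{(2n+d)(2n+d+1)},\qquad B_n=\frac{2n(n+\alpha)}{(2n+d-1)(2n+d)},\nonumber\\
A_n+B_n=1-\frac{\alpha^2-\beta^2}{(2n+d)^2-1}.\label{j4}
\end{gather}

\section{Relaxations of Gneiting's problem and their solutions}\label{sec3}

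\subsection{Statements of the problems}

Let $\Psi_d^c$ be the set of members of $\Psi_d$ that vanish on $[c,\pi]$, so that $a_d^c=\inf\{\K(\psi):\psi\in\Psi_d^c\}$. For a finite set $Z\subset(0,\pi]$ and an integer $k\ge1$, define
\[
a_d(Z)=\inf\{\K(\psi):\psi\in\Psi_d,\ \psi|_Z=0\},\qquad a_{d,k}^c=\sup\{a_d(Z):Z\subset[c,\pi],\ \#Z=k\}.
\]
The bound used in \cite{agp} is $\widetilde a_d^c=a_d(\{c\})$, and $a_{d,k}^c$ is the best bound that $k$ zeros can give. Clearly
\[
\widetilde a_d^c\le a_{d,1}^c\le a_{d,2}^c\le\dots\le a_d^c .
\]
Moreover $a_{d,k}^c\to a_d^c$ as $k\to\infty$. Indeed, for any $A>\sup_ka_{d,k}^c$, the coefficient sequences with $\K\le A$ form a compact subset of $\ell^1$. Its closed subsets $\{\psi(\theta)=0\}$, $\theta\in[c,\pi]$, have the finite intersection property, so $a_d^c\le A$. The two suggestions of \cite{agp} therefore lead to the following questions.

\begin{problem}\label{p1}
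Find $\widetilde a_d^c$ for every $c\in(0,\pi]$.
\end{problem}

\begin{problem}\label{p2}
How large must $k$ be for $a_{d,k}^c$ to be close to $a_d^c$?
\end{problem}

\subsection{Main results}

\begin{proposition}\label{one}
Let $d\ge2$, $c\in(0,\pi]$ and $r_n=R_n(\cos c)$, and let $N$ be the least index with $r_N\le0$. Then
\begin{equation}\label{exact}
\widetilde a_d^c=\frac{r_{N-1}\Lambda_N-r_N\Lambda_{N-1}}{d\,(r_{N-1}-r_N)},
\end{equation}
and the infimum is attained at $f=(r_{N-1}R_N-r_NR_{N-1})/(r_{N-1}-r_N)$. In particular $\Lambda_{N-1}<d\,\widetilde a_d^c\le\Lambda_N$, and $c^2\,\widetilde a_d^c\to j_{(d-2)/2}^2/d$ as $c\to0$.
\end{proposition}

\begin{proof}
Let $\theta_n$ be the least positive zero of $R_n(\cos\theta)$. Then $n\theta_n\to j_{(d-2)/2}$ \cite[Thm.~8.1.2]{szego}, and by interlacing $N$ is the least $n\ge1$ with $\theta_n\le c$. So $N$ exists, and the last sentence of the proposition follows from \eqref{exact}. The stated function belongs to $\Psi_d$, vanishes at $s=\cos c$, and has the curvature \eqref{exact}.

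For the lower bound, note that $\Lambda_{n+1}-\Lambda_n=2n+d$, and put
\[
\sigma_n=\frac{r_n-r_{n+1}}{2n+d},\qquad\ell_n=r_N-\sigma_{N-1}(\Lambda_n-\Lambda_N).
\]
It suffices to prove that $r_n\ge\ell_n$ for all $n$. Indeed, $\psi(c)=0$ and $\K(\psi)<\infty$ then give $0\ge r_N-\sigma_{N-1}(d\K(\psi)-\Lambda_N)$, which is the required inequality. If $s\le0$, then $N=1$ and $r_n\ge\ell_n$ is contained in \eqref{der}. Assume $s>0$.

We have $\sigma_0=(1-s)r_0/d$, and \eqref{rec} can be rewritten as
\[
\sigma_n=w_n\sigma_{n-1}+(1-w_n)\frac{(1-s)r_n}{d},\qquad w_n=\frac{n(2n+d-2)}{(n+d-1)(2n+d)}\in[0,1).
\]
Let $1\le n\le N-1$ and suppose that $\sigma_{n-1}\ge(1-s)r_{n-1}/d$. Then $\sigma_{n-1}>0$, so $r_n<r_{n-1}$, and therefore $\sigma_{n-1}\ge\sigma_n\ge(1-s)r_n/d$. By induction, the polygon through the points $(\Lambda_n,r_n)$, $n\le N$, is convex. It lies above the line through its last side, which means that $r_n\ge\ell_n$ for $n\le N$.

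Now let $n\ge N$ and $\Delta=r_{N-1}-r_N$. Then $\ell_n\le0$ and $\ell_{n+1}\le\ell_n-\Delta$. By \eqref{rec}, Lemma \ref{energy} and $r_{N-1}r_N\le0$,
\[
E_s(r_n,r_{n+1})\le E_s(r_{N-1},r_N)\le\Delta^2.
\]
Suppose that $r_n\ge\ell_n$. If $r_nr_{n+1}\ge0$, the last display gives $|r_{n+1}-r_n|\le\Delta$. If $r_nr_{n+1}<0$, it gives $|r_{n+1}|\le\Delta$, because $s>0$. In both cases $r_{n+1}\ge\ell_n-\Delta\ge\ell_{n+1}$, and induction completes the proof.
\end{proof}

\begin{remark}
For $N=1,2$, formula \eqref{exact} gives the two expressions in \cite[Prop.~2]{agp}, which were obtained there by comparing polynomials of degree at most two. The minimizer is the numerator of the Christoffel--Darboux kernel, familiar from bounds for spherical codes \cite{kl}. As $c\to0$, one zero yields exactly a quarter of the Euclidean constant of \cite{ehm}, in every dimension.
\end{remark}

We turn to Problem \ref{p2}. From now on $c\in(0,\pi)$ is fixed, $s=\cos c$, and $k=k(d)\ge1$. Limits refer to $d\to\infty$ and may be taken along any subsequence. For $0\le\kappa\le1/2$, let
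\[
L_c(\kappa)=\max\Big\{\frac{(\cos c+2\kappa)_+^2}{4\sin^2c},\ \frac\kappa2\cot^2\frac c2\Big\}.
\]
This function increases strictly from $L_c(0)=\frac14(\cot c)_+^2$ to $L_c(\frac12)=\frac14\cot^2\frac c2$.

\begin{proposition}\label{lower}
Let $k/d\to\kappa\in[0,1/2]$, and let $\psi_d\in\Psi_d$ have at least $k$ distinct zeros in $(0,c]$. Then $\liminf\K(\psi_d)/d\ge L_c(\kappa)$.
\end{proposition}

\begin{proof}
Put $M(x)=(x+2\kappa)_+^2/(4(1-x^2))$, a nondecreasing function on $(-1,1)$. It is enough to prove that
\begin{equation}\label{goal}
\liminf\K(\psi_d)/d\ge M(s)\qquad\text{when }\kappa<1/2.
\end{equation}
The case $\kappa=1/2$ then follows by discarding zeros and letting $\kappa\uparrow1/2$. For $0<\kappa<1/2$, the second term in $L_c(\kappa)$ follows from that case, applied in dimension $2k$, because $\Psi_d\subset\Psi_{2k}$.

So let $\kappa<1/2$, and let $d$ be large, with $k\le d/2-1$. We condense the $k$ zeros into one linear relation, and deduce from it that the Schoenberg coefficients of low index have negligible mass.

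\emph{Step 1: a linear relation.} Write $\psi_d(\theta)=f(\cos\theta)$ and
\[
\mathcal{T}f(x)=\frac{\D^{k-1}}{\D x^{k-1}}\,\frac{(1+x)^{d/2-1}f(x)}{1-x}.
\]
The function $f$ has $k$ distinct zeros in $[s,1)$. By Lemma \ref{smooth} and Rolle's theorem, $\mathcal{T}f(\xi)=0$ at some point $\xi=\xi_d$ of their convex hull. By \eqref{j1} and \eqref{j2}, the difference $\mathcal{T}R_n(\xi)-\mathcal{T}R_{n+1}(\xi)$ equals a positive number, independent of $n$, times
\[
y_n:=Q_n^{(\alpha,\beta)}(\xi),\qquad\alpha=\frac d2+k-1,\quad\beta=\frac d2-k.
\]
Lemma \ref{smooth} shows that $\mathcal{T}R_n(\xi)\to0$ as $n\to\infty$, and that $\mathcal{T}$ can be applied to \eqref{sch} termwise. Therefore
\begin{equation}\label{relation}
\sum_{n\ge0}b_{n,d}S_n=0,\qquad\text{where }S_n=\sum_{j\ge n}y_j.
\end{equation}

Pass to a subsequence along which $\K(\psi_d)/d$ tends to its lower limit and $\xi\to x\in[s,1]$. If $x=1$, then for each $T$ the function $f$ eventually has a zero in $[x_T,1)$. Lemma \ref{pos} and Proposition \ref{one} give $\lim\K(\psi_d)/d\ge T(T+1)$ for every $T$, so \eqref{goal} holds. If $x+2\kappa\le0$, then $M(s)=0$. We may thus assume that $-2\kappa<x<1$.

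\emph{Step 2: positivity of the initial terms.} The numbers $y_n$ satisfy \eqref{j3}. Uniformly for bounded $\tau=n/d$, we have $A_n=A(\tau)+o(1)$ and $B_n=B(\tau)+o(1)$, where, with $u=2\tau+1$,
\[
A(\tau)=\frac{(u+1)(u-2\kappa)}{2u^2},\qquad B(\tau)=\frac{(u-1)(u+2\kappa)}{2u^2}.
\]
Expanding, we find $A+B=1-2\kappa/u^2$, $A-B=(1-2\kappa)/u>0$ and
\[
(1+x-A-B)^2-4AB=\frac{4(1-x^2)}{u^2}\big[M(x)-\tau(\tau+1)\big].
\]
Let $\tau_*>0$ solve $\tau_*(\tau_*+1)=M(x)$. Since $1+x-A(0)-B(0)=x+2\kappa>0$, continuity gives
\begin{equation}\label{hyp}
1+x-A-B>2\sqrt{AB}\quad\text{on }[0,\tau_*),
\end{equation}
with equality at $\tau_*$. Hence the function $t=(1+x)/(A+B)-1$ takes the value $2\sqrt{AB}/(A+B)<1$ at $\tau_*$. Fix $0<\tau_0<\tau_1<\tau_*$, with $\tau_0$ so close to $\tau_*$ that $t(\tau_0)<1$, and put $N_i=\lfloor\tau_id\rfloor$.

The zeros of $Q_n^{(\alpha,\beta)}$ are the eigenvalues of the symmetric tridiagonal matrix of order $n$ with diagonal entries $A_j+B_j-1$ and off-diagonal entries $\sqrt{A_jB_{j+1}}$. By Gershgorin's theorem and \eqref{hyp}, they are all smaller than $\xi$ when $n\le N_1$ and $d$ is large. The leading coefficients are positive, so
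\begin{equation}\label{positive}
y_n>0\qquad(0\le n\le N_1).
\end{equation}

\emph{Step 3: decay of the remaining terms.} In this step $\eta$, $\gamma$, $\gamma_1$, $\gamma_2$ are positive constants independent of $d$ and $n$. Write \eqref{j3} as
\[
p_ny_{n+1}+q_ny_{n-1}=t_ny_n,\qquad p_n=1-q_n=\frac{A_n}{A_n+B_n},\qquad t_n=\frac{1+\xi}{A_n+B_n}-1.
\]
Since $\alpha>\beta>0$, \eqref{j4} shows that $t_n$ decreases to $\xi\ge s$. As $t_{N_0}\to t(\tau_0)<1$, we have $|t_n|\le1-\eta$ for all $n\ge N_0$. Since $\alpha\le d-2$, we also have $(n+\alpha)(2n+d+1)\le(n+d)(2n+d-1)$. Thus $B_n/A_n\le n/(n+\beta+1)$, and
\begin{equation}\label{drift}
p_n-q_n\ge\frac{\beta+1}{2n+\beta+1}\ge\gamma_1\frac dn\qquad(n\ge N_0),
\end{equation}
because $\beta/d\to\frac12-\kappa>0$. For $n\ge N_0$, define
\[
W_n=\frac{E_{t_n}(y_n,y_{n+1})}{1-t_n}=\frac{(y_{n+1}-y_n)^2}{1-t_n}+2y_ny_{n+1}.
\]
Then $\frac\eta2(y_n^2+y_{n+1}^2)\le W_n\le\frac2\eta(y_n^2+y_{n+1}^2)$. Lemma \ref{energy} and $t_n\le t_{n-1}$ give
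\begin{equation}\label{loss}
W_n\le W_{n-1}-\tfrac12(p_n-q_n)(y_{n+1}-y_{n-1})^2\qquad(n>N_0).
\end{equation}
Two consecutive losses in \eqref{loss} cannot both be small. Indeed,
\[
q_n(y_{n+1}-y_{n-1})=y_{n+1}-t_ny_n,\qquad p_{n+1}(y_n-y_{n+2})=y_n-t_{n+1}y_{n+1},
\]
and one of the right-hand sides has modulus at least $\eta\max(|y_n|,|y_{n+1}|)$. Hence
\[
(y_{n+1}-y_{n-1})^2+(y_{n+2}-y_n)^2\ge\tfrac14\eta^3W_n\ge\tfrac14\eta^3W_{n+1}.
\]
Combining this with \eqref{drift} and \eqref{loss}, and using that $d/n$ is bounded, we get
\[
W_{n+1}\le\frac{W_{n-1}}{1+\gamma_2d/n}\le\Big(\frac{n-1}{n+1}\Big)^{2\gamma d}W_{n-1}\qquad(n>N_0).
\]
Iteration yields $W_n\le((N_0+1)/n)^{2\gamma d}\,W_{N_0}$. With $Y=y_{N_0}+y_{N_0+1}$, a sum of two positive numbers, it follows that
\begin{equation}\label{tail}
\sum_{n>N_1}|y_n|\le\frac{2Y}\eta\sum_{n>N_1}\Big(\frac{N_0+1}n\Big)^{\gamma d}=:\eps_dY.
\end{equation}
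Here $\eps_d\to0$, because $\tau_0<\tau_1$.

\emph{Step 4: conclusion.} By \eqref{positive} and \eqref{tail}, $S_n\ge(1-\eps_d)Y$ for $n\le N_0$, and $S_n\ge-\eps_dY$ for every $n$. Now \eqref{relation} forces $\sum_{n\le N_0}b_{n,d}\le\eps_d$. By \eqref{curv}, $\K(\psi_d)\ge(1-\eps_d)\Lambda_{N_0}/d$, so $\lim\K(\psi_d)/d\ge\tau_0(\tau_0+1)$. Letting $\tau_0\uparrow\tau_*$ gives the lower bound $M(x)\ge M(s)$, which is \eqref{goal}.
\end{proof}

Together with the constructions of Section \ref{sec4}, this answers Problem \ref{p2} in high dimension.

\begin{theorem}\label{main}
Fix $c\in(0,\pi)$, and let $d\to\infty$ with $k/d\to\kappa\in[0,\infty]$.
\begin{itemize}
\item[{\rm(i)}] If $\kappa=0$, then $a_{d,k}^c/d$ and $\widetilde a_d^c/d$ both tend to $\frac14(\cot c)_+^2$.
\item[{\rm(ii)}] If $0<\kappa<1/2$, then, with a constant $C$ depending only on $c$,
\[
\frac14(\cot c)_+^2<L_c(\kappa)\le\liminf\frac{a_{d,k}^c}d\le\limsup\frac{a_{d,k}^c}d\le\frac14\cot^2\frac c2-\frac18e^{-C/(1-2\kappa)}.
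\]
\item[{\rm(iii)}] If $\kappa\ge1/2$, then $a_{d,k}^c/d$ and $a_d^c/d$ both tend to $\frac14\cot^2\frac c2$.
\end{itemize}
For an arbitrary sequence $k=k(d)$, therefore, $a_{d,k}^c/a_d^c\to1$ if and only if $\liminf k/d\ge1/2$.
\end{theorem}

\begin{proof}
Take $k$ points in $[c,c']$, where $c<c'<\pi$. Apply Proposition \ref{lower} with $c'$ in place of $c$, discarding zeros if $\kappa>1/2$, and let $c'\downarrow c$. This gives $\liminf a_{d,k}^c/d\ge L_c(\min\{\kappa,1/2\})$. The same proposition with $k=1$ gives $\liminf\widetilde a_d^c/d\ge L_c(0)$. The upper bounds in (i), (ii) and (iii) are Proposition \ref{poly}, Proposition \ref{corrected} and Lemma \ref{conv}, respectively. The last assertion follows by passing to subsequences.
\end{proof}

The threshold can also be read as a bound on the number of zeros of a correlation function.

\begin{corollary}
Fix $c\in(0,\pi)$. For $\rho>0$, let $\mathcal{N}_d(\rho)$ be the supremum of the number of distinct zeros in $(0,c]$ over all $\psi\in\Psi_d$ with $-\psi''(0)\le\rho\,\frac d4\cot^2\frac c2$. Then
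\[
\limsup_{d\to\infty}\frac{\mathcal{N}_d(\rho)}d\le\frac\rho2\quad(\rho<1),\qquad\qquad\lim_{\rho\uparrow1}\,\liminf_{d\to\infty}\frac{\mathcal{N}_d(\rho)}d=\frac12,
\]
whereas for $\rho>1$ we have $\mathcal{N}_d(\rho)=\infty$ for all large $d$.
\end{corollary}

\begin{proof}
The first bound follows from Proposition \ref{lower} and the second term in $L_c$. For the limit, apply Proposition \ref{corrected} with any $\kappa<1/2$ to points whose cosines lie in $[s,s+\eta]$. For $\rho>1$, apply Lemma \ref{conv} with $r_0<r<c/2$ and $r_0$ close to $c/2$.
\end{proof}

\begin{remark}
For $0<\kappa<1/2$ we have not shown that $a_{d,k}^c/d$ converges, and we do not claim that the bounds in {\rm(ii)} are sharp. The exact value of $a_{d,k}^c$ for fixed $d$ and $k\ge2$ is also left open.
\end{remark}

\section{On the curvature of two families with prescribed zeros}\label{sec4}

Both constructions work for an arbitrary placement of the zeros. The first gives, in every dimension, explicit members of the classes with several zeros considered in \cite{agp}.

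\subsection{Polynomial family}

Let $z_1>\dots>z_n$ be the zeros of $R_n$. Cohn and Kumar \cite[Thm.~3.1]{ck} proved that, for $0\le j\le n$, the polynomial $\Pi_j(x)=R_n(x)/\prod_{i\le j}(x-z_i)$ is a combination of $R_0,\dots,R_{n-j}$ with nonnegative coefficients. It follows that the largest zeros of $R_n$ can be moved to the left.

\begin{proposition}\label{poly}
Let $k\le n$ and $x_1,\dots,x_k\in[-1,z_k]$. Then
\[
f(x)=R_n(x)\prod_{i=1}^k\frac{(x-x_i)(1-z_i)}{(x-z_i)(1-x_i)}
\]
belongs to $\Psi_d$, vanishes at $x_1,\dots,x_k$, and satisfies $\K(f)\le\Lambda_n/d$. Consequently, if $c\in(0,\pi)$ is fixed and $k=o(d)$, then $\limsup a_{d,k}^c/d\le\frac14(\cot c)_+^2$.
\end{proposition}

\begin{proof}
All derivatives of $\prod_i(x-x_i)$ are nonnegative on $[z_k,\infty)$, and hence so are its divided differences there. Newton's formula with nodes $z_k,z_{k-1},\dots,z_1$ gives
\[
\prod_{i=1}^k(x-x_i)=\sum_{j=0}^k\gamma_j\prod_{j<i\le k}(x-z_i),\qquad\gamma_j\ge0.
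\]
Multiplying by $\Pi_k$, we see that $f$ is a positive multiple of $\sum_j\gamma_j\Pi_j$. Since $f(1)=1$ and $f$ has degree $n$, the first assertion follows from \eqref{sch} and \eqref{curv}.

It remains to choose $n$ so that $z_k\ge s$. Let $c_0=\min\{c,\pi/2\}$ and $0<\eps<c_0$, and take the least $n$ with
\[
\Lambda_n>\lambda^2\cot^2(c_0-\eps)+(\pi k/\eps)^2.
\]
By \cite[Eq.~4.7.11]{szego}, the function $w(\theta)=\sin^\lambda\theta\,R_n(\cos\theta)$ solves
\[
w''+\Big(\Lambda_n-\lambda^2\cot^2\theta+\frac\lambda{\sin^2\theta}\Big)w=0.
\]
The coefficient of $w$ exceeds $(\pi k/\eps)^2$ on $[c_0-\eps,c_0]$. By Sturm's comparison theorem, $w$ has at least $k$ zeros in this interval. Thus $z_k\ge s$ and $a_{d,k}^c\le\Lambda_n/d$. If $k=o(d)$, then $\Lambda_n/d^2\to\frac14\cot^2(c_0-\eps)$, and we let $\eps\to0$.
\end{proof}

\subsection{Corrected convolution family}

We start from the standard construction of locally supported kernels by self-convolution; see, for instance, \cite{ziegel}.

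\begin{lemma}\label{conv}
Let $0<r_0<r<\pi/2$. There are functions $g_d\in\Psi_d^{2r}$ with $\limsup\K(g_d)/d\le\frac14\cot^2r_0$. If $\cos r\ge2\sqrt2/3$, they also satisfy $\hat g_d(n)\ge\delta^d$ for $0\le n<d$, where $\delta>0$ depends only on $r_0$ and $r$. In particular, $\limsup a_d^c/d\le\frac14\cot^2\frac c2$.
\end{lemma}

\begin{proof}
Fix a smooth $v\ge0$ supported in $[r_0,r]$ with $\int v^2\,\D\theta=1$. Put $u(\cos\theta)=v(\theta)/\sin^\lambda\theta$ and $\omega=\int_0^\pi\sin^{2\lambda}\theta\,\D\theta\le\pi$, so that $\int u^2\,\D\nu=1/\omega$. By Parseval's identity,
\[
g_d=\omega\sum_{n\ge0}h_n\hat u(n)^2R_n
\]
belongs to $\Psi_d$. By the Funk--Hecke formula, $g_d$ is a multiple of the spherical self-convolution of $u$, so it vanishes at distances $\theta\ge2r$. The $\Lambda_n$ are the eigenvalues of the Laplacian on $\mathbb{S}^d$, so Green's formula gives
\[
d\,\K(g_d)=\omega\sum_{n\ge0}\Lambda_nh_n\hat u(n)^2=\int_{r_0}^r(v'-\lambda v\cot\theta)^2\,\D\theta\le\big(\|v'\|_2+\lambda\cot r_0\big)^2.
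\]
This proves the bound on the curvature. If $\cos r\ge2\sqrt2/3$ and $n<d$, then Lemma \ref{pos} with $T=1$ yields
\[
\hat g_d(n)=\frac1\omega\Big(\int_{r_0}^rv(\theta)R_n(\cos\theta)\sin^\lambda\theta\,\D\theta\Big)^2\ge\frac{\|v\|_1^2}\pi\Big(\frac{\sin r_0}2\Big)^{d-1}\ge\delta^d
\]
for a suitable $\delta>0$. For the last assertion, take $r=c/2$ and let $r_0\uparrow r$.
\end{proof}

To do better with fewer than $d/2$ zeros, we enlarge the support slightly, which lowers the curvature, and then subtract an interpolating polynomial. The function vanishes to order about $d/2$ at the edge of its support. This makes the polynomial so small that no Schoenberg coefficient changes sign.

\begin{proposition}\label{corrected}
For $c\in(0,\pi)$ there is a constant $C>0$ with the following property. Let $k/d\to\kappa<1/2$ and $\eta=e^{-C/(1-2\kappa)}$. Let $Z_d$ be any set of $k$ points of $(0,\pi]$ whose cosines lie in $[-1,s+\eta]$. Then
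\[
\limsup\frac{a_d(Z_d)}d\le\frac{1+s-\eta}{4(1-s+\eta)}\le\frac14\cot^2\frac c2-\frac\eta8.
\]
\end{proposition}

\begin{proof}
Apply Lemma \ref{conv} with $r=\min\{c/2,\arccos(2\sqrt2/3)\}$ and $r_0=r/2$. This gives $f_1\in\Psi_d^c$ with $\K(f_1)=O(d)$ and $\hat f_1(n)\ge\delta^d$ for $n<d$, where $\delta$ depends only on $c$. Put $\eta_0=(1-|s|)/2$, and choose $C$ so that $e^{-C}\le\eta_0$ and $2e^{-C/4}\le\delta\eta_0/200$. Then
\begin{equation}\label{eta}
\eta\le\eta_0\le\tfrac12,\qquad(2\eta)^{(1-2\kappa)/4}\le\delta\eta_0/200.
\end{equation}

Apply Lemma \ref{conv} a second time, now with $\cos2r=s-\eta$ and an arbitrary $r_0\in(0,r)$, and call the result $f_0$. The function $f=(1-1/d)f_0+f_1/d$ belongs to $\Psi_d$, vanishes on $[-1,s-\eta]$, and satisfies
\begin{equation}\label{slack}
\limsup\K(f)/d\le\tfrac14\cot^2r_0,\qquad\hat f(n)\ge\delta^d/d\quad(n<d).
\end{equation}

Let $m=\lfloor d/2\rfloor-1$, and let $d$ be so large that $m-k\ge(1-2\kappa)d/4$. On $[s-\eta,s+\eta]$ we have $1-x^2\ge\eta_0$, so Lemma \ref{smooth} gives $|f^{(m)}|\le m!\,(50/\eta_0)^d$ there. The derivatives of $f$ up to order $m$ vanish at $s-\eta$. By Taylor's formula, for $j<k$ and $x\in[-1,s+\eta]$,
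\[
\frac{|f^{(j)}(x)|}{j!}\le\binom mj\Big(\frac{50}{\eta_0}\Big)^d(2\eta)^{m-j}\le2^m\Big(\frac{50}{\eta_0}\Big)^d(2\eta)^{m-k}.
\]
The last bound therefore holds for every divided difference of $f$ of order less than $k$ with nodes in $[-1,s+\eta]$, however close together the nodes are.

Let $P$ be the polynomial of degree less than $k$ that agrees with $f$ at the cosines of the points of $Z_d$. Newton's formula, the inequality $k+m\le d$ and \eqref{eta} give
\[
\max_{[-1,1]}|P|\le2^{k+m}\Big(\frac{50}{\eta_0}\Big)^d(2\eta)^{m-k}\le\Big(\frac\delta2\Big)^d.
\]
Now $|\hat P(n)|\le\max|P|$ for all $n$, and $\hat P(n)=0$ for $n\ge k$. By \eqref{slack},
\[
|\hat P(n)|\le d\,2^{-d}\,\hat f(n)\qquad\text{for every }n\ge0.
\]
Hence $(f-P)/(1-P(1))$ belongs to $\Psi_d$ and has the prescribed zeros. By \eqref{curv}, its curvature is at most $\K(f)(1+d2^{-d})/(1-d2^{-d})$. Therefore $\limsup a_d(Z_d)/d\le\frac14\cot^2r_0$.

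Letting $r_0\uparrow r$ proves the first inequality, because $\cot^2r=(1+s-\eta)/(1-s+\eta)$. The second holds because $(1+x)/(4(1-x))$ equals $\frac14\cot^2\frac c2$ at $x=s$ and has derivative at least $1/8$ on $[-1,1)$.
\end{proof}

\end{document}
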